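# Subordination and Transcendence in Free Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ and $\nu$ be probability measures, not point masses, whose moments satisfy linear recurrences with polynomial coefficients. We prove that the moments of $\mu\boxplus\nu$ satisfy such a recurrence if and only if both Cauchy transforms are algebraic. The same holds for $\mu\boxtimes\nu$ on the positive half-line. It also holds for $X+f(X)Yf^*(X)$ when $X$ is nonconstant with algebraic Cauchy transform, $f(X)\neq0$ and $|f|^2$ is a polynomial. The proofs combine subordination with differential Galois theory. In the final section we prove an arithmetic counterpart for the square and cubic lattices. In particular, the simple random walk on $\mathbb Z^2*\mathbb Z$, with the standard generators, has a transcendental spectral radius.

## 1. Introduction

The moments of a probability measure $\mu$ on the real line are encoded in its Cauchy transform
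$$G_\mu(z)=\int\frac{d\mu(x)}{z-x}\sim\sum_{n\ge0}m_n(\mu)z^{-n-1}.$$
We call $\mu$ *algebraic* if this series is algebraic over $\mathbb C(z)$. We call $\mu$ *holonomic* if the series satisfies a linear differential equation over $\mathbb C(z)$. Equivalently, the moments satisfy a linear recurrence with polynomial coefficients. A measure is *nondegenerate* if it is not a point mass.

Algebraic measures are holonomic, but the second class is much larger. It contains the normal, uniform, gamma and beta laws, and the spectral measures of the lattices $\mathbb Z^d$.

Free convolutions of algebraic measures are algebraic [RE]. The same is true for polynomials in free algebraic variables [An]. Lehner and Szpojankowski [LS] found a scalar subordination function for $X+f(X)Yf^*(X)$, which makes this effective. For $X+XYX$ with semicircular variables they obtained an equation of degree 11, a recurrence for the moments, and a polynomial of degree 18 for the spectral radius.

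Subordination does not need algebraic data. It is therefore natural to ask which of these conclusions survive for holonomic distributions. Our first theorem says that for the two free convolutions the recurrence never does.

**Theorem 1.1.** *Let $\mu,\nu$ be nondegenerate holonomic probability measures. Then $\mu\boxplus\nu$ is holonomic if and only if both $\mu$ and $\nu$ are algebraic. If both measures are supported on $[0,\infty)$, the same holds for $\mu\boxtimes\nu$.*

The case of one algebraic factor is contained in the next result.

**Theorem 1.2.** *Let $X,Y$ be free selfadjoint random variables, with $X$ nonconstant and algebraic, and $Y$ holonomic. Let $f$ be a Borel function such that $f(X)\ne0$ and $|f|^2$ is a polynomial on the spectrum of $X$. Then $X+f(X)Yf^*(X)$ is holonomic if and only if $Y$ is algebraic.*

For the measures arising from groups we can allow any number of factors.

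**Theorem 1.3.** *Let $n\geq2$, and let $\mu_1,\dots,\mu_n$ be nondegenerate, holonomic and compactly supported, with integer moments. Then $\mu_1\boxplus\dots\boxplus\mu_n$ is holonomic if and only if all $\mu_i$ are algebraic.*

The algebraicity of the spectral radius is lost as well. Let $\lambda_d$ be the spectral measure of the adjacency operator of $\mathbb Z^d$.

**Theorem 1.4.** *Let $d\in\{2,3\}$ and $N\ge1$. Let $\nu$ be a probability measure with support bounded above, whose Cauchy transform is an algebraic function over $\overline{\mathbb Q}(z)$. If $N=1$, assume that $\nu$ is nondegenerate. Let $G$ be the Cauchy transform of $\lambda_d^{\boxplus N}\boxplus\nu$, and let $\rho$ be the maximum of its support.*

*Then $\rho$ is transcendental. For every algebraic $z>\rho$, the numbers $G(z)$ and $G'(z)$ are algebraically independent.*

**Corollary 1.5.** *The simple random walks on $\mathbb Z^2*\mathbb Z$, $\mathbb Z^2*\mathbb Z^2$, $\mathbb Z^3*\mathbb Z$ and $\mathbb Z^3*\mathbb Z^3$, with the standard generators, have transcendental spectral radii and transcendental return probabilities.*

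Groups with transcendental spectral radius were known to exist. Kassabov and Pak [KP] obtained finitely generated ones by a cardinality argument. Bodart [Bo] obtained a finitely presented one using the undecidability of the word problem. To our knowledge no example was known among familiar groups such as $\mathbb Z^2*\mathbb Z=\langle a,b,c\mid ab=ba\rangle$.

On the functional side, Rao and Edelman [RE] observed that holonomic functions lack the closure properties that free convolution requires. Klazar [Kl] proved that the numbers of connected chord diagrams, which are the free cumulants of the normal law, are not holonomic. For holonomic and non-holonomic counts of closed walks in groups we refer to [GP, BLM, AER].

Algebraic relations between holonomic functions of one variable are studied in [RS]. Subordination instead produces relations between holonomic functions of *different* arguments. We treat these by the method of Ax [Ax], in the form developed by Blázquez-Sanz, Casale, Freitag and Nagloo [BCFN]. The method leaves an exceptional case, illustrated by $x+e^x=y+\log y$ for $y=e^x$. Most of our work consists in describing this case and excluding it. Theorem 1.4 rests on Chudnovsky's algebraic independence theorem.

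We do not treat arbitrary polynomials, nor $X+f(X)Yf^*(X)$ for general $f$ when $X$ is not algebraic.

The paper is organized as follows. Section 2 collects the subordination equations and some differential algebra. Section 3 describes relations between holonomic functions of independent arguments. Theorem 1.2 is proved in Section 4, and Theorems 1.1 and 1.3 in Section 5. Section 6, which is independent of Sections 3–5, contains the proof of Theorem 1.4 and examples.

## 2. Preliminaries

### 2.1. Puiseux series

Random variables are affiliated with a tracial $W^*$-probability space $(\mathcal A,\varphi)$. Until Section 6 they have moments of all orders, and all transforms are formal series. An algebraic series converges, so algebraic variables are bounded.

Let $\mathbb P$ be the algebraically closed field of formal Puiseux series in $1/z$, with $\operatorname{ord}(1/z)=1$ and $D=d/dz$. Let $\mathbb P_+$ consist of $0$ and the series of positive order. For nonconstant $x\in\mathbb P$, let $k_x\subset\mathbb P$ be the algebraic closure of $\mathbb C(x)$, and put $D_x=(Dx)^{-1}D$.

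A *transcendental pair* is a pair $(x,g)\in\mathbb P^2$ such that $\operatorname{ord}x<0$, $g\notin k_x$, and $g$ satisfies a linear differential equation over $(k_x,D_x)$. If $\mu$ is holonomic but not algebraic and $\operatorname{ord}x=-1$, then $(x,G_\mu(x))$ is such a pair.

### 2.2. Subordination equations

For $\mu_0=\mu_1\boxplus\dots\boxplus\mu_n$, the additivity of the $R$-transform gives series $x_i=z+O(1)$, with $x_0=z$, such that
$$g:=G_{\mu_0}(x_0)=\dots=G_{\mu_n}(x_n),\qquad x_1+\dots+x_n-x_0=\frac{n-1}{g}.\tag{A}$$
Here $x_i=1/g+R_{\mu_i}(g)$.

For $\mu_0=\mu_1\boxtimes\mu_2$ put $\psi_\mu(1/x)=xG_\mu(x)-1$. The multiplicativity of the $S$-transform gives series $x_i$ of order $-1$, with $x_0=z$, such that
$$g:=\psi_{\mu_0}(1/x_0)=\psi_{\mu_1}(1/x_1)=\psi_{\mu_2}(1/x_2),\qquad \frac{x_1x_2}{x_0}=1+\frac1g.\tag{M}$$

For $Z=X+f(X)Yf^*(X)$ put $q=|f|^2$ and
$$I(z,\delta)=\int\frac{q(x)\,d\mu_X(x)}{z-x-\delta q(x)},\qquad J(z,\delta)=\int\frac{d\mu_X(x)}{z-x-\delta q(x)}.$$
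Let $\tilde\eta_Y(1/w)=w-1/G_Y(w)$ be the shifted Boolean cumulant transform. By [LS, Theorems 4.1 and 5.1] there is a series $\delta=\varphi(Y)+O(1/z)$ with
$$G_Z=J(z,\delta),\qquad \delta=\tilde\eta_Y\Bigl(\frac{I}{1+\delta I}\Bigr).$$
With $w=\delta+1/I$ this reads
$$G_Z(z)=J(z,\delta),\qquad g:=G_Y(w)=I(z,\delta)=\frac1{w-\delta}.\tag{2.1}$$
In [LS] the variables are bounded. However, each coefficient of these identities involves only finitely many moments of $Y$. These can be matched by a finitely supported measure, so (2.1) holds in our setting.

### 2.3. Picard–Vessiot extensions

Let $\mathcal U$ be a differential closure of $(\mathbb P,D)$. It is algebraically closed and its constants are $\mathbb C$. The letter $\partial$ denotes an arbitrary $\mathbb C$-linear derivation of $\mathcal U$, and $d$ denotes the Kähler differential over $\mathbb C$. Derivations of subfields extend to $\mathcal U$. An element $a$ is algebraic over a subfield $k\supset\mathbb C$ exactly when $da\in\mathcal U\,dk$.

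For a transcendental pair $(x,g)$, let $E\subset\mathcal U$ be the smallest Picard–Vessiot extension of $k_x$ containing $g$. We use the following facts [PS, Chapter 1].

The Galois group $\mathsf H$ is connected. The Picard–Vessiot ring $\mathcal R\ni g$ has no nontrivial $D_x$-stable ideal, and it is the coordinate ring of a trivial $\mathsf H$-torsor over $k_x$. The Lie algebra $\mathfrak h\ne0$ acts by $k_x$-derivations commuting with $D_x$. Every derivation decomposes uniquely as
$$\partial|_E=(\partial x)D_x+\Omega(\partial),\qquad \Omega(\partial)\in\mathcal U\otimes\mathfrak h.\tag{2.2}$$
Note that $\Omega(D)=0$. The form $\theta=dg-(D_xg)\,dx$ satisfies $\theta(\partial)=\Omega(\partial)g$.

If $\mathsf H$ is commutative, then every intermediate differential field is a Picard–Vessiot extension. Hence $E=k_x\langle g\rangle\subset\mathbb P$. Moreover
$$\mathcal R=k_x[u_1^{\pm1},\dots,u_a^{\pm1},v_1,\dots,v_b],$$
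with algebraically independent generators satisfying $D_xu/u\in k_x$ and $D_xv\in k_x$. The coordinates of $\Omega$ are the forms
$$\omega_u=\frac{du}u-\frac{D_xu}u\,dx,\qquad \omega_v=dv-(D_xv)\,dx.$$
We identify their $\mathbb C$-span $W$ with $\mathfrak h^*$.

### 2.4. Ax's lemma

**Lemma 2.1** ([Ax], [Ro, Proposition 4]). *Let $\mathbb C\subset k\subset\mathcal U$ with $k$ algebraically closed. Let $c_j\in\mathbb C$ be linearly independent over $\mathbb Q$. If $\sum_jc_j\,du_j/u_j+dv\in\mathcal U\,dk$, then $v$ and all $u_j$ belong to $k$.*

For $s\in\mathbb P_+$ put $\varepsilon(s)=e^{-s}d(e^s)-ds$. The map $\varepsilon$ is $\mathbb Q$-linear. By Lemma 2.1, the induced map
$$\mathbb C\otimes_{\mathbb Q}\mathbb P_+\ni c\otimes s\longmapsto c\,\varepsilon(s)\quad\text{is injective.}\tag{2.3}$$

## 3. Holonomic functions of independent arguments

Let $(x_i,g_i)$, $1\le i\le r$, be transcendental pairs. We attach the index $i$ to the objects of Section 2.3, and write $k_i=k_{x_i}$ and $D_i=D_{x_i}$. Put $\mathsf H=\prod\mathsf H_i$, $\mathfrak h=\bigoplus\mathfrak h_i$ and $\Omega=(\Omega_i)_i$.

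### 3.1. Linked families

The following lemma adapts the argument of [BCFN].

**Lemma 3.1.** *The range of $\Omega$ is $\mathcal U\otimes\mathfrak l$, where $\mathfrak l\subset\mathfrak h$ is a Lie subalgebra projecting onto each $\mathfrak h_i$.*

*If the $x_i$ are algebraically independent, then $\mathfrak l$ is not contained in the Lie algebra of any proper algebraic subgroup of $\mathsf H$. In particular $\mathfrak l\supset[\mathfrak h,\mathfrak h]$.*

*Proof.* From (2.2) we get
$$\Omega([\partial,\partial'])=\partial\,\Omega(\partial')-\partial'\Omega(\partial)+[\Omega(\partial),\Omega(\partial')],$$
where derivations act on the coefficients. Taking $\partial=D$ shows that the range is stable under $D$. Its reduced echelon basis therefore has constant entries, so the range is $\mathcal U\otimes\mathfrak l$ for a subspace $\mathfrak l\subset\mathfrak h$. The same formula shows that $\mathfrak l$ is a subalgebra. The projections are onto because derivations of $E_i$ extend to $\mathcal U$.

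Now let the $x_i$ be independent, and let $K$ be the algebraic closure of $\mathbb C(x_1,\dots,x_r)$. Put $\mathcal R=\bigotimes_{\mathbb C}\mathcal R_i$ and $\mathcal R_K=K\otimes_{\bigotimes k_i}\mathcal R$. The latter is the coordinate ring of an $\mathsf H$-torsor $T$ over $K$, and the $D_i$ act on it. Multiplication $\pi:\mathcal R_K\to\mathcal U$ is a point of $T$, and
$$\partial(\pi a)=\sum_i(\partial x_i)\,\pi(D_ia)+\pi(\Omega(\partial)a).\tag{3.1}$$

Suppose that $\mathfrak l\subset\operatorname{Lie}\mathsf H'$ for a connected algebraic subgroup $\mathsf H'$. By (3.1), every derivation over $K$ kills the image of $\pi$ in $T/\mathsf H'$. Hence the orbit $\pi\mathsf H'$ is defined over $K$. Its ideal is
$$\mathfrak a=\{a:\pi(ha)=0\text{ for all }h\in\mathsf H'\}.$$
Apply (3.1) to $ha$ with $\partial$ extending $\partial/\partial x_i$. This gives $D_i\mathfrak a\subset\mathfrak a$.

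Each $\mathcal R_i$ is $D_i$-simple with constants $\mathbb C$. So a $D_i$-stable ideal of $\mathcal R_i\otimes B$ is generated by its intersection with $B$, for any $\mathbb C$-algebra $B$. Applying this to each factor gives $\mathfrak a\cap\mathcal R=0$. As $\mathcal R_K$ is a domain algebraic over $\mathcal R$, we get $\mathfrak a=0$, that is, $\mathsf H'=\mathsf H$.

Finally, a Lie algebra and its algebraic hull have the same derived algebra [Bor, §7.9]. ∎

We call the family *linked* if the $x_i$ are algebraically independent and $\mathfrak l\cap\mathfrak h_i=0$ for every $i$. A bar denotes algebraic closure.

**Lemma 3.2.** *Let the $x_i$ be algebraically independent. The family is linked in each of the following cases.*

*(i) $\sum a_i\theta_i=0$ with nonzero $a_i\in\mathcal U$.*

*(ii) All $g_i$ equal one element $g$, which is algebraic over $\mathbb C(x_1,\dots,x_r)$ but over no proper subset of the $x_i$.*

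*(iii) $r=2$ and $\overline{E_1}=\overline{E_2}$.*

*Proof.* (i) The space $\mathfrak l\cap\mathfrak h_i$ is an ideal of $\mathfrak h_i$ and kills $g_i$. Hence it kills all conjugates of $g_i$. It is zero by the minimality of $E_i$.

(ii) We have $dg=\sum b_i\,dx_i$ with all $b_i\ne0$. Then $\sum b_i(Dx_i)\theta_i=0$, and (i) applies.

(iii) If $\Omega_2(\partial)=0$, then $\partial$ is a multiple of $D$ on $E_2$, hence on $E_1$. Thus $\Omega_1(\partial)=0$. The same holds with the indices exchanged. ∎

### 3.2. The structure of linked families

For a linked family, Lemma 3.1 shows that every $\mathsf H_i$ is commutative. The annihilator of $\mathfrak l$ consists of the *relations* $\phi_1+\dots+\phi_r=0$ with $\phi_i\in W_i$. Since $\mathfrak l\cap\mathfrak h_i=0$, every element of $W_i$ occurs in a relation.

**Proposition 3.3.** *For every relation in a linked family there are $\mathbb Q$-independent numbers $c_1=1,c_2,\dots$ and series $s_{ji}\in\mathbb P_+$ such that*
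$$\phi_i=\sum_jc_j\,\varepsilon(s_{ji}),\qquad D_is_{ji}\in k_i,\qquad \sum_is_{ji}=0,\qquad \sum_i(D_is_{ji})\,dx_i\in\sum_iW_i.\tag{3.2}$$

*Proof.* Choose a $\mathbb Q$-basis $c_1=1,c_2,\dots$ of the span of $1$ and the coefficients of the forms $\omega_u$ in the relation. Then
$$\phi_i=\sum_jc_j\omega_{u_{ji}}+\omega_{v_i}=\sum_jc_j\frac{du_{ji}}{u_{ji}}+dv_i-\alpha_i,\qquad \alpha_i\in k_i\,dx_i.$$
Here $u_{ji}$ is a monomial with rational exponents in the generators $u$ of $\mathcal R_i$, and $v_i$ is a linear combination of the generators $v$.

Put $U_j=\prod_iu_{ji}$ and $V=\sum_iv_i$. The relation reads
$$\sum_jc_j\,dU_j/U_j+dV=\sum_i\alpha_i.$$
By Lemma 2.1, $U_j$ and $V$ are algebraic over $\mathbb C(x_1,\dots,x_r)$. So this is an identity between algebraic functions of independent variables. Fixing generic values of all variables except $x_i$, we get
$$\alpha_i=\sum_jc_j\,dU_{ji}/U_{ji}+dV_i,\qquad U_{ji},V_i\in k_i.$$
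Hence $\phi_i=\sum_jc_j\,d\tilde u_{ji}/\tilde u_{ji}+d\tilde v_i$, where $\tilde u_{ji}=u_{ji}/U_{ji}$ and $\tilde v_i=v_i-V_i$ lie in $\mathbb P$.

The coefficient of $1/z$ in the identity $\phi_i(D)=0$ gives $\sum_jc_j\operatorname{ord}\tilde u_{ji}=0$. So all these orders vanish. After rescaling, $\tilde u_{ji}=e^{s_{ji}}$ with $s_{ji}\in\mathbb P_+$, and clearly $D_is_{ji}\in k_i$. The identity $\phi_i(D)=0$ now says that $\tilde v_i+\sum_jc_js_{ji}$ is constant. This proves the formula for $\phi_i$.

Summing over $i$ and using (2.3) gives $\sum_is_{ji}=0$. Finally, $\omega_{u_{ji}}=e^{-s_{ji}}de^{s_{ji}}-(D_is_{ji})\,dx_i$. The sum of these forms over $i$ is $-\sum_i(D_is_{ji})\,dx_i$. ∎

Let $S_i$ be the $\mathbb C$-span of all $s_{ji}$ that occur as $\phi_i$ runs through $W_i$. It is nonzero. By (2.3) it depends only on the pair $(x_i,g_i)$, and not on the linked family containing it.

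We apply Lemma 2.1 over $k_i$ to the generators of $\mathcal R_i$. If $\omega_u=\sum c_j\varepsilon(s_j)$ with $c_1=1$, then
$$ue^{-s_1}\in k_i,\qquad e^{s_j}\in k_i\ (j>1),\qquad \textstyle\sum_jc_js_j\in k_i.\tag{3.3}$$
If $\omega_v=\sum c_j\varepsilon(s_j)$, then
$$e^{s_j}\in k_i\ \text{ for all }j,\qquad v+\textstyle\sum_jc_js_j\in k_i.\tag{3.4}$$

For $0\neq s\in\mathbb P_+$ put $\mathcal E=\mathbb C[s,e^{cs}:c\in\mathbb C]$.

**Proposition 3.4.** *Consider a linked family.*

*(i) If $r=2$, then $S_1=S_2=\mathbb Cs$ for some $s$.*

*(ii) If $S_i=\mathbb Cs$, then $k_i$ contains $s$ or some $e^{cs}$ with $c\ne0$, and $g_i\in k_i[\mathcal E]$.*

*(iii) The equations of the $g_i$ cannot all be Fuchsian with rational exponents.*

*Proof.* (i) By (3.2), $S_1=S_2$. For nonzero $s,\tilde s$ in this space, $D\tilde s/Ds\in k_1\cap k_2=\mathbb C$.

(ii) By (3.3) and (3.4), all generators of $\mathcal R_i$ and the inverses $u^{-1}$ lie in $k_i[\mathcal E]$. For a generator $v$, some $s_j$ is nonzero, and $e^{s_j}\in k_i$. For a generator $u$ we have $s_1\ne0$, because $u\notin k_i$. So either $s_j\ne0$ for some $j>1$, or $\sum c_js_j=s_1\ne0$. In every case we find the required element of $k_i$.

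(iii) The Fuchsian property with rational exponents is preserved by algebraic base change, tensor constructions and subquotients. Hence, for every generator $u$, the form $(D_iu/u)\,dx_i$ has only simple poles with rational residues on a compact Riemann surface. By (3.3), this form equals
$$\frac{dU_1}{U_1}-\sum_{j>1}c_j\frac{dU_j}{U_j}+dV,\qquad U_j,V\in k_i.$$
So $V$ has no poles, and the $U_j$ with $j>1$ have no zeros or poles. They are constant, whence $u\in k_i$, which is impossible.

There are therefore no generators $u$, and $\mathsf H$ is a vector group. Every subspace of $\mathfrak h$ is then algebraic. Lemma 3.1 gives $\mathfrak l=\mathfrak h$, contradicting $\mathfrak l\cap\mathfrak h_i=0$. ∎

### 3.3. Translations

Suppose that $S_1=S_2=\mathbb Cs$ and $k_1\ne k_2$. The series $s$ and $e^{cs}$, with $c$ in a $\mathbb Q$-basis of $\mathbb C$, are algebraically independent. Hence $\mathcal E=\mathcal E_1\otimes\mathcal E_2\otimes\mathcal E'$, where $\mathcal E_i\subset k_i$ is $\mathbb C[s]$ or $\mathbb C[e^{\mathbb Qc_is}]$. By linear disjointness, the ring generated by $k_1$, $k_2$ and $\mathcal E$ is $k_1\otimes k_2\otimes\mathcal E'$. In particular
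$$k_1[\mathcal E]\cap k_2[\mathcal E]=\mathcal E.\tag{3.5}$$

A *translation* is a derivation $\xi$ of $\mathcal E$ with $\xi s\in\mathbb C$ and $\xi e^{cs}=\lambda(c)e^{cs}$, where $\lambda:\mathbb C\to\mathbb C$ is $\mathbb Q$-linear. We extend it to the algebraic closure of the fraction field of $\mathcal E$, which lies in $\mathbb P$. The derivation $d/ds$ is a translation.

Every translation acts on $k_i$ as $\ell_i\,d/ds$ for a constant $\ell_i$. When $k_i\ne k_j$, the constants $\ell_i$ and $\ell_j$ can be prescribed independently.

## 4. The distribution of $X+f(X)Yf^*(X)$

*Proof of Theorem 1.2.* Partial fractions in $x$ show that $I,J\in\mathbb C[\delta][[1/z]]$ are algebraic over $\mathbb C(z,\delta)$. If $Y$ is algebraic, the fixed point equation is a nontrivial algebraic equation for $\delta$. Then $G_Z=J(z,\delta)$ is algebraic.

Suppose now that $Y$ is not algebraic but $Z$ is holonomic. We use the notation of (2.1). Here $g\sim\varphi(q(X))/z$, and $w$ has order $-1$.

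*Step 1: a linked family.* The pair $(w,g)$ is transcendental, so $w$ and $\delta=w-1/g$ are algebraically independent. Both are algebraic over $\mathbb C(z,\delta)$. Thus $z$ and $\delta$ are algebraically independent, and the differentials of $I$ and $J$ are given by the chain rule.

The series $I_\delta-I^2$ is nonzero. Indeed, at $\delta=0$ it is the variance of $q(X)/(z-X)$, which is not constant for generic large $z$. A nonzero algebraic series divides a nonzero polynomial, so it does not vanish at our independent point $(z,\delta)$. Consequently
$$dz\wedge dw=(1-I_\delta/I^2)\,dz\wedge d\delta\ne0,$$
and $z,w$ are algebraically independent.

Since $J_\delta=-I_z$ and $w=\delta+1/g$, we have
$$dG_Z\wedge dz=I_z\,dz\wedge d\delta=dg\wedge d\delta=dg\wedge dw\neq0.\tag{4.1}$$
So $(z,G_Z)$ is a transcendental pair. Contracting (4.1) with $D$ gives $\theta_z=(Dw)\,\theta_w$. The two pairs are linked by Lemma 3.2(i).

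By Proposition 3.4 there is an $s$ with $g\in k_w[\mathcal E]$ and $G_Z\in k_z[\mathcal E]$, and Section 3.3 applies.

*Step 2: comparison of orders.* We measure orders in $s$ and denote $d/ds$ by a prime. Both $z$ and $w$ have order $-m$ for some $m>0$.

Choose a translation $\xi$ with $\xi w=0$ and $\xi z=z'$, and put $\tilde\xi=d/ds-\xi$. Evaluating (4.1) on $(\xi,\tilde\xi)$ gives
$$(\xi g)\,w'=-(\tilde\xi G_Z)\,z'.$$
The left side lies in $k_w[\mathcal E]$ and the right side in $k_z[\mathcal E]$. By (3.5) both lie in $\mathcal E$, so they have order at least $0$. Hence $\xi g$ has order at least $m+1$.

On the other hand, apply $\xi$ to $g=I(z,\delta)$ and use $\xi\delta=\xi g/g^2$. This gives
$$(1-I_\delta/g^2)\,\xi g=I_z\,z'.$$
As $I_\delta=O(z^{-2})$, the left side has order at least $m+1$. As $I_z\sim-\varphi(q(X))z^{-2}$, the right side has order $2m-(m+1)=m-1$. This is a contradiction. ∎

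## 5. Free convolutions

### 5.1. Two factors

The "if" part of Theorem 1.1 is [RE]. For the converse, let $\mu_1,\mu_2$ be nondegenerate and holonomic. Suppose that their convolution $\mu_0$ is holonomic.

If one factor is algebraic, then so is the other by Theorem 1.2. For $\boxplus$ take $f=1$. For $\boxtimes$ take $f(x)=\sqrt x$ and replace $Y$ by $Y-1$.

We may therefore assume that $(x_1,g)$ and $(x_2,g)$ in (A) or (M) are transcendental pairs. We reach a contradiction in three propositions.

**Proposition 5.1.** *The measure $\mu_0$ is not algebraic.*

*Proof.* Suppose it is. Put $y=x_1+x_2$ in case (A) and $y=x_1x_2$ in case (M). Then $y\in k_g$ is nonconstant, so $g\in k_y$. Since $g\notin k_1$, the series $x_1,x_2$ are algebraically independent. The two pairs are linked by Lemma 3.2(ii). Proposition 3.4 and (3.5) give $g\in\mathcal E$.

Thus $g\in V_1\otimes V_2\otimes V'$ for finite dimensional subspaces of $k_1$, $k_2$ and $\mathcal E'$. Let $\partial_i$ act only on the factor $k_i$, as $D_i$ in case (A) and as $x_iD_i$ in case (M). On $k_y$, both $\partial_1$ and $\partial_2$ act as $\vartheta=D_y$, respectively $\vartheta=yD_y$. Therefore, for all $n$,
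$$\vartheta^ng\in(k_1\otimes V_2\otimes V')\cap(V_1\otimes k_2\otimes V')=V_1\otimes V_2\otimes V'.$$
So $g$ is killed by a nonzero polynomial in $\vartheta$ with constant coefficients.

Now $g$ is a nonzero Puiseux series in $1/y$ of positive order. In case (A) this is impossible, since its derivatives are nonzero and have distinct orders.

In case (M) it follows that $g$ is a finite sum $\sum b_ry^{-r}$ with rational $r>0$. With $\zeta=1/z$ and $\psi=\psi_{\mu_0}$, equation (M) gives
$$\psi(\zeta)=\sum_rb_r\Bigl(\frac{\zeta\,\psi(\zeta)}{1+\psi(\zeta)}\Bigr)^r.$$
The measure $\mu_0\neq\delta_0$ has compact support in $[0,\infty)$. So this identity continues analytically along the negative axis, where $-1<\psi<0$. As $\zeta\to-\infty$ the bracket tends to $+\infty$, while the left side stays bounded. This is a contradiction. ∎

All three pairs $(x_i,g)$, $i=0,1,2$, are therefore transcendental.

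**Proposition 5.2.** *Each of the three pairs belongs to a linked family, and $S_0=S_1=S_2=\mathbb Cs$ for some $s$.*

*Proof.* Since $g\in\mathbb C(x_0,x_1,x_2)$, this field has transcendence degree 2 or 3.

If the degree is 2, any two pairs with $k_i\ne k_j$ are linked by Lemma 3.2(ii). The fields $k_i$ are not all equal, so Proposition 3.4(i) gives the claim.

Suppose the degree is 3. The whole triple is linked by Lemma 3.2(ii). It suffices to find $i\ne j$ with $\overline{E_i}=\overline{E_j}$. Indeed, then $S_i=S_j=\mathbb Cs$ by Lemma 3.2(iii) and Proposition 3.4(i). The third space equals $\mathbb Cs$ by the third identity in (3.2).

Assume first that $\mathfrak l\to\mathfrak h_0$ is injective. A derivation killing $E_0$ then has $\Omega=0$ and kills $g$. So it kills each $x_i$, and hence each $E_i$. Thus $E_1,E_2\subset\overline{E_0}$. If all three projections are injective, all the fields $\overline{E_i}$ therefore coincide.

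Otherwise there is $0\ne\xi\in\mathfrak l$ with $\xi_l=0$, where $\{i,j,l\}=\{0,1,2\}$. Choose $\partial$ with $\Omega(\partial)=\xi$. After subtracting a multiple of $D$ we have $\partial g=0$. By (2.2),
$$\partial x_l=0,\qquad \partial x_i=-\xi_ig/D_ig\in E_i,\qquad \partial x_j=-\xi_jg/D_jg\in E_j.$$
These do not all vanish, since $E_i=k_i\langle g\rangle$ and $E_j=k_j\langle g\rangle$.

Put $p_i=1$ in case (A) and $p_i=x_i$ in case (M), and define $p_j$ in the same way. Applying $\partial$ to the subordination equation gives
$$h:=\partial x_i/p_i=\pm\,\partial x_j/p_j\in E_i\cap E_j,\qquad h\neq0.$$

Choose series $s_0,s_1,s_2$ as in (3.2), for one value of the first index, with $s_i\ne0$. Forms in $W_0+W_1+W_2$ take constant values on $\partial$. So the last assertion of (3.2) gives
$$p_iD_is_i\pm p_jD_js_j\in\mathbb C\,h^{-1}.$$
Hence $p_iD_is_i\in k_i\cap E_j$. This series is nonzero and has positive order, so it is nonconstant. Therefore $x_i\in\overline{E_j}$, and $E_i=k_i\langle g\rangle\subset\overline{E_j}$. The reverse inclusion follows by symmetry. ∎

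By Proposition 3.4(ii) and (3.5), we have $g\in\mathcal E$. Let $m\geq1$ be the order of $g$ in $s$. Every $x_i$ then has order $-m$.

**Proposition 5.3.** *The field $k_0$ equals $k_1$ or $k_2$.*

*Proof.* Suppose not. Choose a translation $\xi$ with all $\ell_i\ne0$ and $\ell_0\notin\{\ell_1,\ell_2\}$. Consider the ring homomorphism
$$\mathsf T(a)=\sum_{n\ge0}\frac{(\tau s)^n}{n!}\,\xi^na.$$
It replaces $s$ by $s(1+\ell_i\tau)$ in the series $x_i$. Since $g\in\mathcal E$, we have $\mathsf T(g)=\sum_{n\ge0}P_n(\tau)s^n$ with polynomials $P_n$ of degree at most $n$.

Apply $\mathsf T$ to (A) or (M), and expand in powers of $s$. The leading term of $1/\mathsf T(g)$ is a nonzero constant times $s^{-m}Q(\tau)$, where respectively
$$Q=\frac1{(1+\ell_1\tau)^{m}}+\frac1{(1+\ell_2\tau)^{m}}-\frac1{(1+\ell_0\tau)^{m}},\qquad Q=\frac{(1+\ell_0\tau)^m}{(1+\ell_1\tau)^m(1+\ell_2\tau)^m}.$$
Hence $1/Q$ is a polynomial of degree at most $m$. But in the first case $Q$ has at least two distinct poles of order $m$, and in the second case $Q$ has a zero. Both are impossible. ∎

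*Proof of Theorem 1.1.* By symmetry let $k_0=k_1$, so that $k_2\ne k_1$. Put $a=x_1-x_0$ in case (A) and $a=x_1/x_0$ in case (M). Then $a\in k_1$, and in the ring $k_1\otimes k_2\otimes\mathcal E'$ we have
$$g\,(x_2+a)=1,\qquad\text{respectively}\qquad g\,(ax_2-1)=1.$$
The element $a$ is nonconstant, because $g\notin k_2$. So there is a $\mathbb C$-isomorphism $k_2\to k_1$ sending $x_2$ to $-a$, respectively to $1/a$. It induces a ring homomorphism onto $k_1\otimes\mathcal E'$, which turns our identity into $0=1$. ∎

### 5.2. Several factors

We use the theorem of André, Chudnovsky and Katz [A, §3] in the following form. If a holonomic power series has integer coefficients and a positive radius of convergence, then its minimal differential equation is Fuchsian with rational exponents.

*Proof of Theorem 1.3.* The convolution $\mu_0$ has compact support and integer moments. Suppose that it is holonomic and that some factor is not algebraic.

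Let $L\subset\{0,\dots,n\}$ be the set of indices of the non-algebraic measures. Put $\epsilon_0=-1$, $\epsilon_i=1$ for $i\ge1$, and $y=\sum_{i\in L}\epsilon_ix_i$. By (A), $y\in k_g$.

We claim that $y$ is nonconstant. If $\sum_L\epsilon_i\neq0$, then $y$ has order $-1$. Otherwise $L=\{0,i\}$ and $y=-\sum_{j\ne 0,i}R_{\mu_j}(g)$. The coefficient of $g$ in this series is minus a sum of positive variances.

Hence $g$ is algebraic over $\mathbb C(x_i:i\in L)$. A minimal subset of $L$ with this property gives a linked family, by Lemma 3.2(ii). This contradicts Proposition 3.4(iii). The converse is again [RE]. ∎

### 5.3. Examples

The limiting spectral law of random Markov matrices is the free convolution of the semicircle law and the normal law [BDJ]. The moment series of the normal law is holonomic and divergent, so it is not algebraic. By Theorem 1.1, the moments of the limiting law satisfy no linear recurrence with polynomial coefficients. The same is true when a uniform law is freely convolved with any nondegenerate holonomic measure.

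The measure $\lambda_d$ is holonomic, and its $2n$-th moment is asymptotic to $2(2d)^{2n}(d/4\pi n)^{d/2}$. By the criterion of [Fl], it is not algebraic for $d\ge2$. Theorem 1.3 thus applies to $\mathbb Z^{d_1}*\dots*\mathbb Z^{d_n}$, with $n\ge2$ and the standard generators. The numbers of closed walks are holonomic only if all $d_i$ equal 1.

## 6. The spectral radius

In this section Cauchy transforms are analytic functions, and we write $F_\mu=1/G_\mu$. We fix $d\in\{2,3\}$ and put $\lambda=\lambda_d$. Its support is $[-2d,2d]$.

### 6.1. Lattice Green functions

Let $P,Q,R$ be Ramanujan's Eisenstein series of weights $2,4,6$. Chudnovsky's theorem [Ch] states that for *every* $q$ with $0<|q|<1$, at least two of $P(q),Q(q),R(q)$ are algebraically independent. This also follows from Nesterenko's theorem [Ne]. No algebraicity is assumed of the argument, which will be essential.

**Lemma 6.1.** *For every real $w>2d$, the field $\mathbb Q(w,G_\lambda(w),G_\lambda'(w))$ has transcendence degree at least 2. Moreover $F_\lambda'(w)\to\infty$ as $w\downarrow2d$.*

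*Proof.* Let $y(x)={}_2F_1(\tfrac12,\tfrac12;1;x)$ for $0<x<1$. At $q=\exp(-2\pi y(1-x)/y(x))$, Ramanujan's formulas [Be, Chapter 17] give
$$P=(1-2x)y^2+6x(1-x)yy',\qquad Q=(1-x+x^2)y^4,$$
$$R=(1+x)(1-\tfrac x2)(1-2x)y^6.$$
So $\mathbb Q(x,y(x),y'(x))$ has transcendence degree at least 2.

For $d=2$ we have $wG_\lambda(w)=y(16/w^2)$. For $d=3$, Joyce's formula [Jo] reads
$$wG_\lambda(w)=\frac{1-9\kappa^4}{(1-\kappa)^3(1+3\kappa)}\,y(x)^2,\qquad x=\frac{16\kappa^3}{(1-\kappa)^3(1+3\kappa)},$$
where
$$\kappa^2=\frac{1-\sqrt{1-4/w^2}}{1+\sqrt{1-36/w^2}},\qquad 0<\kappa<\tfrac13.$$
In both cases the argument $x$ of $y$ is an algebraic function of $w$, with $0<x<1$ and $dx/dw\ne0$. The algebraic prefactor does not vanish. Hence $x$, $y(x)$ and $y'(x)$ are algebraic over $\mathbb Q(w,G_\lambda(w),G_\lambda'(w))$.

Finally, $\lambda([2d-t,2d])$ is comparable to $t^{d/2}$ for small $t$. Thus $G_\lambda(2d+t)=O(\log(1/t))$ and $-G_\lambda'(2d+t)\ge c\,t^{d/2-2}$. So $F_\lambda'=-G_\lambda'/G_\lambda^2\to\infty$. ∎

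### 6.2. Proof of Theorem 1.4

By subordination [Bi, BB] there are analytic selfmaps $w,\omega$ of the upper half-plane, asymptotic to $z$ at $i\infty$, such that
$$G(z)=G_\lambda(w(z))=G_\nu(\omega(z)),\qquad Nw+\omega=z+N/G.\tag{6.1}$$
The right side of the second equation is real on $(\rho,\infty)$. By reflection, $w$ and $\omega$ extend to real analytic functions on this interval, with derivatives at least 1.

By the first equation, $G_\lambda$ has real boundary values on the half-line $w((\rho,\infty))$. So $w>2d$ there. In the same way $\omega>\max\operatorname{supp}\nu$. Let $w(\rho)$ and $\omega(\rho)$ denote the finite limits as $z\downarrow\rho$.

*Step 1: $w(\rho)>2d$.* Differentiating (6.1) gives, for $z>\rho$,
$$\frac N{F_\lambda'(w)}+\frac1{F_\nu'(\omega)}-N=\frac1{(1/G)'(z)}>0.$$
By the Nevanlinna representation, $F_\nu'\geq1$ and $F_\nu'$ is nonincreasing to the right of the support. The inequality is strict if $\nu$ is nondegenerate. If $w(\rho)=2d$, Lemma 6.1 shows that the left side has a negative limit, which is impossible.

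*Step 2: algebraic independence.* Let $z\ge\rho$ be an algebraic number. Put $w_0=w(z)$, $\omega_0=\omega(z)$, $g_0=G_\lambda(w_0)$ and $g_1=G_\lambda'(w_0)$. Let $\Pi\in\overline{\mathbb Q}[\omega,g]$ be the irreducible equation of $G_\nu$.

Then $\Pi(\omega_0,g_0)=0$, so $\omega_0$ is algebraic over $\mathbb Q(g_0)$. By (6.1), so is $w_0$. Lemma 6.1 now shows that $g_0$ and $g_1$ are algebraically independent.

In particular $g_0$ is transcendental, so it is not a zero of the discriminant of $\Pi$. Near $(\omega_0,g_0)$ the curve $\Pi=0$ is thus the graph of an analytic function $\omega=K(g)$. The number $K'(g_0)$ is algebraic over $\mathbb Q(g_0)$.

The function
$$\Phi(w)=Nw+K(G_\lambda(w))-N/G_\lambda(w)$$
is analytic near $w_0$. By (6.1) it inverts $w(\cdot)$ immediately to the right of $z$, so it is real on the real axis. Its derivative is
$$\Phi'(w_0)=N+\bigl(K'(g_0)+N/g_0^2\bigr)\,g_1.\tag{6.2}$$
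This is nonzero, because $g_1$ is transcendental over $\mathbb Q(g_0)$.

*Step 3: conclusion.* If $\rho$ were algebraic, we could take $z=\rho$. Then $G=G_\lambda\circ\Phi^{-1}$ would extend analytically across $\rho$ with real values. This is impossible at a point of the support.

For algebraic $z>\rho$ we have $G(z)=g_0$ and $G'(z)=g_1/\Phi'(w_0)$. By (6.2), the latter is a nonconstant Möbius function of $g_1$ with coefficients algebraic over $\mathbb Q(g_0)$. So $G(z)$ and $G'(z)$ are algebraically independent. ∎

### 6.3. Example: free products

*Proof of Corollary 1.5.* The adjacency operator of a free product is the sum of the freely independent adjacency operators of the factors. Take $N=1$ and $\nu=\lambda_1$, or $N=2$ and $\nu=\delta_0$.

Let $\Delta$ be the degree of the Cayley graph. The spectral radius of the walk is $\rho/\Delta$. The groups are nonamenable, so $\Delta>\rho$. The return probability is $1-1/(\Delta G(\Delta))$. Both numbers are transcendental by Theorem 1.4. ∎

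The same proof applies to the free product of $N\ge1$ copies of $\mathbb Z^d$, $d\in\{2,3\}$, with a nontrivial finitely generated virtually free group. The last factor may carry any finite symmetric generating set, since its Green function is algebraic over $\mathbb Q(z)$ [W1].

For $\mathbb Z^2*\mathbb Z$, the function $F_{\lambda_2}(w)$ is the arithmetic–geometric mean $M(w)$ of $w-4$ and $w+4$. The classical formula for free products [W2, §9] gives our transcendental number as
$$\frac16\min_{w>4}\Bigl(w-M(w)+\sqrt{M(w)^2+4}\Bigr)\approx0.812 .$$

### 6.4. Example: $X+XYX$

**Corollary 6.2.** *Let $X$ be bounded, selfadjoint and atomless, with $G_X$ algebraic over $\overline{\mathbb Q}(z)$. Let $Y$ be free from $X$ with distribution $\lambda_2$ or $\lambda_3$. Let $f\neq0$ be a polynomial with algebraic coefficients, and put $Z=X+f(X)Yf^*(X)$.*

*If $\rho=\max\sigma(Z)$ exceeds $\max\sigma(X)$, then $\rho$ is transcendental.*

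*Proof.* The operator $T=|f(X)|^2(\rho-X)^{-1}$ is bounded, positive and injective. The operator $\rho-Z$ is congruent to $1-T^{1/2}YT^{1/2}$. So the latter is positive and not invertible. In particular $T^{-1}\ge Y$.

Suppose that $T^{-1}-Y\ge c>0$. Then $(1-t)T^{-1}\ge Y$ for small $t>0$. This means $1-T^{1/2}YT^{1/2}\ge t$, a contradiction. Hence $\max\sigma(Y-T^{-1})=0$.

The distribution $\nu$ of $-T^{-1}$ is nondegenerate, and its support is bounded above. If $\rho$ were algebraic, partial fractions would show that $G_\nu$ is algebraic over $\overline{\mathbb Q}(z)$. By Theorem 1.4, the number $0$ would then be transcendental. ∎

For instance, let $X=u+u^*$ for a Haar unitary $u$. If $Y=v+v^*$ for a free Haar unitary $v$, then $X+XYX$ is the arcsine example of [LS], and its norm is algebraic.

Now take $Y=v_1+v_1^*+v_2+v_2^*$, where $v_1,v_2$ are the generators of $\mathbb Z^2$, free from $u$. The distribution of $X+XYX$ is symmetric with second moment $18$, so its norm is $\rho\ge\sqrt{18}>2$. By Corollary 6.2 this norm is transcendental. By Theorem 1.2 the moments satisfy no linear recurrence with polynomial coefficients.
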